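# A short proof of strong convergence for the composite extragradient implicit rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng and Shang proved that their composite extragradient implicit rule converges in norm in every uniformly convex and $q$-uniformly smooth Banach space, $1<q\le 2$. The limit solves a variational inequality constrained by a system of variational inequalities, a variational inclusion and countably many fixed point conditions. We give a short, self-contained proof. The limit is found directly, by minimizing an asymptotic weighted mean of the distances to the iterates. Neither Reich's theorem on approximating curves, nor a limit $W$-mapping, nor an estimate of successive differences is needed. As in the original proof, the constraints are consistent and the weights of the $W$-mappings lie in $(0,1)$. We keep the original conditions on the size of the parameters, some in weaker form, and drop those on their successive differences and on the convergence of the step sizes.

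**MSC:** 47H05; 47H09; 47J25

**Keywords:** Implicit viscosity rule; System of variational inequalities; Variational inclusion; $W$-mappings; Asymptotic center; Weighted means

## 1 Introduction

In what follows, $X$ is a real Banach space with dual $X^*$, and $C\subset X$ is nonempty and convex. A feasibility problem asks for a point satisfying several constraints at once. Its hierarchical version selects one such point by means of a variational inequality.

For $q>1$, let $J_q(x)=\{\phi\in X^*:\langle x,\phi\rangle=\|x\|^q,\ \|\phi\|=\|x\|^{q-1}\}$, and write $J=J_2$. One of the constraints considered here comes from the system

$$
\begin{cases}
\langle x-y+\mu_1A_1y,\ J(z-x)\rangle\ge0, & \forall z\in C,\\
\langle y-x+\mu_2A_2x,\ J(z-y)\rangle\ge0, & \forall z\in C,
\end{cases}\tag{1.1}
$$

where $A_1,A_2:C\to X$ and $\mu_1,\mu_2>0$. As in [1], it enters through the fixed point set of $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$, where $\Pi_C$ is a sunny nonexpansive retraction onto $C$. The other constraints are an inclusion $0\in Ax+Bx$ and the equations $S_nx=x$, $n\ge0$.

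Ceng and Shang [1, Theorem 3.1] proved strong convergence of an implicit rule for this problem. They estimate successive differences in order to apply Suzuki's lemma [2], pass to the limit $W$-mapping of Shimoji and Takahashi [3], and analyze the two factors of $G$ separately. They then merge the constraints into one mapping and obtain the limit from a viscosity form of Reich's theorem [4] on the convergence of approximating curves.

For related schemes, difference estimates can be avoided by Maingé's subsequence method [5]. The closest general Banach space result we know is that of Aoyama and Toyoda [6, Theorems 3.1 and 4.6], on explicit iterations driven by strongly nonexpansive sequences. It combines Maingé's lemma with Reich's theorem, and its application to countable families uses Bruck's convex combination [7]. Sulaver [8] treats a different implicit scheme in Hilbert space, working with the finite $W$-mappings for arbitrary weights in $(0,1)$. There the metric projection supplies the limit.

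In this paper we prove the theorem of Ceng and Shang without constructing the limit in advance. A single recursive inequality determines a sequence of averaging weights, and the residual of every constraint tends to zero in the corresponding mean. The point minimizing the asymptotic mean distance to the iterates is therefore feasible. The same inequality then shows that this minimum is zero and that the iterates converge. All lemmas are proved in full.

Several ingredients are borrowed. Step 2 below is an equality-case argument of the kind used in [5, 6, 8]. Obtaining a fixed point as a unique minimizer is Edelstein's asymptotic center method [9]. Testing minimality in the direction of the anchor comes from proofs of Reich's theorem, notably that of Morales [10] (see also [11, Sect. 3]), where it is applied to the approximating curve. The simplification here comes from applying this test to weighted means of the iterates themselves, which we have not seen done before.

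## 2 Preliminaries

From now on, $X$ is uniformly convex and $q$-uniformly smooth, with $1<q\le2$. The first property means that $u_n-w_n\to0$ whenever $\|u_n\|,\|w_n\|\le1$ and $\|u_n+w_n\|\to2$. The second means that the modulus of smoothness is $O(t^q)$.

We use the following textbook facts [12]: $X$ is reflexive, $J_q$ is single-valued and continuous, and $J_q(x)=\|x\|^{q-2}J(x)$ for $x\ne0$. The $q$-uniform smoothness constant $\kappa_q$, which occurs in the statement of the theorem, is the constant in Xu's characterization [13] of these spaces:

$$
\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+\kappa_q\|y\|^q,\qquad x,y\in X.\tag{2.1}
$$

Let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto $C$. We use only that it is nonexpansive and fixes the points of $C$. Note that $C=\mathrm{Fix}(\Pi_C)$ is closed.

A mapping $A:C\to X$ is *$\nu$-inverse-strongly accretive of order $q$*, where $\nu>0$, if
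$$\langle Ax-Ay,J_q(x-y)\rangle\ge\nu\|Ax-Ay\|^q,\qquad x,y\in C.$$
An operator $B:C\to2^X$ is *$m$-accretive* if $\langle u-w,J_q(x-y)\rangle\ge0$ for $u\in Bx$, $w\in By$, and $(I+\lambda B)C=X$ for all $\lambda>0$. Its resolvent is $J^B_\lambda=(I+\lambda B)^{-1}$. For $\eta,\xi\in(0,1)$, a mapping $F:C\to X$ is *$\eta$-strongly accretive and $\xi$-strictly pseudocontractive* if, for $x,y\in C$,
$$
\eta\|x-y\|^2\le\langle Fx-Fy,J(x-y)\rangle\le\|x-y\|^2-\xi\|(I-F)x-(I-F)y\|^2.
$$

Given nonexpansive mappings $S_i:C\to C$ and weights $\zeta_i\in(0,1)$, $i\ge0$, put

$$
U_{n,n+1}=I,\qquad U_{n,i}=\zeta_iS_iU_{n,i+1}+(1-\zeta_i)I\quad(0\le i\le n),\qquad W_n=U_{n,0}.\tag{2.2}
$$

By downward induction on $i$, each $U_{n,i}$ is a nonexpansive self-mapping of $C$ that fixes the common fixed points of the $S_j$.

The three lemmas below are elementary and essentially known. For Lemma 2.1(iii) see [14], for Lemma 2.2(i) see [15], and Lemma 2.3 is a form of a lemma in [16].

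**Lemma 2.1** *Let $A$, $B$ and $F$ be as above, with $\eta+\xi\ge1$. Let $0<\bar\lambda\le\lambda\le(q\nu/\kappa_q)^{1/(q-1)}$, and put $T_\lambda=J_\lambda^B(I-\lambda A)$.*

(i) *$I-\sigma F$ is nonexpansive for $\sigma\in[0,1]$. In particular, $F$ is Lipschitz.*

(ii) *$I-\lambda A$ and $T_\lambda:C\to C$ are nonexpansive, and $\mathrm{Fix}(T_\lambda)=(A+B)^{-1}0$.*

(iii) *$\|y-T_{\bar\lambda}y\|\le2\|y-T_\lambda y\|$ for $y\in C$.*

*Proof* (i) The definition gives $\xi\|(I-F)x-(I-F)y\|^2\le(1-\eta)\|x-y\|^2\le\xi\|x-y\|^2$. Now write $I-\sigma F=(1-\sigma)I+\sigma(I-F)$.

(ii) By (2.1),
$$\|(I-\lambda A)x-(I-\lambda A)y\|^q\le\|x-y\|^q-\lambda(q\nu-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q\le\|x-y\|^q.$$
If $u\in x+\lambda Bx$ and $w\in y+\lambda By$, then $\|x-y\|^q\le\langle u-w,J_q(x-y)\rangle$, so $\|x-y\|\le\|u-w\|$. Thus $J^B_\lambda:X\to C$ is single-valued and nonexpansive. Finally, $T_\lambda x=x$ means $x-\lambda Ax\in x+\lambda Bx$.

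(iii) Put $w=T_\lambda y$ and $\theta=\bar\lambda/\lambda$. Since $(y-w)/\lambda-Ay\in Bw$, we have $w=J^B_{\bar\lambda}(w+\theta(y-w)-\bar\lambda Ay)$. Hence $\|w-T_{\bar\lambda}y\|\le(1-\theta)\|w-y\|$, and the triangle inequality gives the claim. □

**Lemma 2.2** (i) *Let $\{\theta_n\}$ lie in a compact subinterval of $(0,1)$. If $\limsup\|u_n\|\le r$, $\limsup\|w_n\|\le r$ and $\|\theta_nu_n+(1-\theta_n)w_n\|\to r$, then $u_n-w_n\to0$. Consequently, $\|u_n\|\to r$ and $\|w_n\|\to r$.*

(ii) *If $x\ne x'$ and $Y\subset X$ is bounded, there is $\varepsilon>0$ such that*
$$\big\|y-\tfrac{x+x'}2\big\|^q\le\tfrac12\|y-x\|^q+\tfrac12\|y-x'\|^q-\varepsilon,\qquad y\in Y.$$

*Proof* (i) Exchanging $u_n$ and $w_n$ where necessary, assume $\theta_n\le\frac12$. The identity
$$\theta_nu_n+(1-\theta_n)w_n=2\theta_n\tfrac{u_n+w_n}2+(1-2\theta_n)w_n$$
forces $\|u_n+w_n\|\to2r$. If $r>0$, divide by $\max\{\|u_n\|,\|w_n\|\}$ and apply the definition of uniform convexity. The case $r=0$ is trivial.

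(ii) Otherwise, along some sequence in $Y$, the norms $\|y-x\|$, $\|y-x'\|$ and $\|y-\frac{x+x'}2\|$ tend to limits $\ell,\ell',\ell''$ satisfying $\frac12(\ell^q+\ell'^q)\le\ell''^q$ and $\ell''\le\frac12(\ell+\ell')$. Strict convexity of $t\mapsto t^q$ gives $\ell=\ell'=\ell''$. Then (i) gives $x=x'$, a contradiction. □

Let $a_n\in(0,1)$ with $\sum a_n=\infty$. For a real sequence $\{g_k\}$, define the *means*

$$
M_0[g_k]=g_0,\qquad M_{n+1}[g_k]=(1-a_n)M_n[g_k]+a_ng_n,\tag{2.3}
$$

where $k$ is a dummy index. Thus $M_n[g_k]$ is a convex combination of $g_0,\dots,g_n$ whose coefficients do not depend on $\{g_k\}$.

**Lemma 2.3** *If $s_{n+1}\le(1-a_n)s_n+a_n(g_n+o(1))$ for all large $n$, then $s_n\le M_n[g_k]+o(1)$.*

*Proof* Fix $\varepsilon>0$ and put $d_n=s_n-M_n[g_k]-\varepsilon$. From some index $N$ on, $d_{n+1}\le(1-a_n)d_n$. Hence $d_n\le d_N\prod_{j=N}^{n-1}(1-a_j)$, and the product tends to zero. □

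## 3 Iterative algorithm and convergence criteria

**Theorem 3.1** *Let $X$ be uniformly convex and $q$-uniformly smooth, $1<q\le2$, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto the convex set $C$. Let $B:C\to2^X$ be $m$-accretive, and let $A,A_1,A_2:C\to X$ be inverse-strongly accretive of order $q$ with constants $\nu,\nu_1,\nu_2$. Put $G=\Pi_C(I-\mu_1A_1)\Pi_C(I-\mu_2A_2)$, where $0<\mu_i\le(q\nu_i/\kappa_q)^{1/(q-1)}$. Let $W_n$ be given by (2.2), with $S_i$ nonexpansive and $\zeta_i\in(0,1)$, and assume that*
$$\Omega=\bigcap_{i=0}^\infty\mathrm{Fix}(S_i)\cap\mathrm{Fix}(G)\cap(A+B)^{-1}0\ne\emptyset.$$
*Let $f:C\to C$ be a $\delta$-contraction, $\delta\in(0,1)$, and let $F:C\to X$ be $\eta$-strongly accretive and $\xi$-strictly pseudocontractive with $\eta+\xi\ge1$. Starting from any $x_0\in C$, define*

$$
\begin{cases}
v_n=Gy_n,\\
y_n=\beta_nx_n+\gamma_n\Pi_C(I-\sigma_nF)\big(t_nx_n+(1-t_n)W_nv_n\big)+\alpha_nf(y_n),\\
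x_{n+1}=\delta_nx_n+(1-\delta_n)J^B_{\lambda_n}(y_n-\lambda_nAy_n),\qquad n\ge0,
\end{cases}\tag{3.1}
$$

*where $\sigma_n\in[0,1)$ and $\alpha_n,\beta_n,\gamma_n,\delta_n,t_n\in(0,1)$ satisfy:*

(i) *$\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sigma_n/\alpha_n\to0$;*

(ii) *$\liminf(\beta_n+\gamma_nt_n)>0$ and $\liminf\gamma_n(1-t_n)>0$;*

(iii) *$0<\liminf\delta_n\le\limsup\delta_n<1$;*

(iv) *$0<\bar\lambda\le\lambda_n\le(q\nu/\kappa_q)^{1/(q-1)}$ for all $n$.*

*Then $\{x_n\}$ is well defined and converges in norm to the unique $x^*\in\Omega$ such that*
$$\langle(I-f)x^*,J(x^*-p)\rangle\le0,\qquad\forall p\in\Omega.\tag{3.2}$$

*Proof* By Lemma 2.1, the family $\mathcal R=\{G,T_{\bar\lambda},S_0,S_1,\dots\}$ consists of nonexpansive self-mappings of $C$, and $\Omega$ is its common fixed point set. Put
$$b_n=\beta_n+\gamma_nt_n,\qquad c_n=\gamma_n(1-t_n),\qquad z_n=t_nx_n+(1-t_n)W_nv_n.$$
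Then $b_n+c_n+\alpha_n=1$, and $\{b_n\}$, $\{\delta_n\}$ lie in a compact subinterval of $(0,1)$. As a function of $y_n$, the right side of the second line of (3.1) maps $C$ into $C$ with Lipschitz constant at most $c_n+\delta\alpha_n<1$. So $y_n$ exists and is unique.

*Step 1. The basic inequality.* For $p\in\Omega$, write
$$
\begin{aligned}
r_n&=\|x_n-p\|, & D_n&=\langle f(y_n)-y_n,J_q(y_n-p)\rangle,\\
\rho_n&=\|y_n-p\|, & h_n&=\langle f(p)-p,J_q(y_n-p)\rangle.
\end{aligned}
$$
Since $T_{\lambda_n}$ is nonexpansive and fixes $p$, and $f$ is a $\delta$-contraction,

$$
r_{n+1}\le\delta_nr_n+(1-\delta_n)\rho_n,\qquad D_n\le h_n-(1-\delta)\rho_n^q.\tag{3.3}
$$

Also $\|\Pi_C(I-\sigma_nF)z_n-p\|\le t_nr_n+(1-t_n)\rho_n+\sigma_n\|Fp\|$. Subtract $p$ from the second line of (3.1) and apply the functional $J_q(y_n-p)$. This gives
$$\rho_n^q\le(b_nr_n+c_n\rho_n+\sigma_n\|Fp\|)\rho_n^{q-1}+\alpha_n(\rho_n^q+D_n),$$
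that is,

$$
b_n\rho_n^{q-1}(\rho_n-r_n)\le\alpha_nD_n+\sigma_n\|Fp\|\rho_n^{q-1}.\tag{3.4}
$$

If $\rho_n>r_n$, the left side is positive, and (3.3) yields
$$\rho_n\le L_0:=\frac{\|f(p)-p\|+\|Fp\|\sup_k(\sigma_k/\alpha_k)}{1-\delta}.$$
So $\rho_n$ and $r_{n+1}$ never exceed $\max\{r_n,L_0\}$. Thus $\{x_n\}$ and $\{y_n\}$ are bounded, and so are $\{z_n\}$, $\{Fz_n\}$ and $\{D_n\}$.

By convexity, $\rho_n^q-r_n^q\le q\rho_n^{q-1}(\rho_n-r_n)$, so (3.4) gives

$$
b_n(\rho_n^q-r_n^q)\le q\alpha_n(D_n+o(1)).\tag{3.5}
$$

Add $(1-\delta)\alpha_n(\rho_n^q-r_n^q)$ to both sides and multiply by $(1-\delta_n)/(b_n+(1-\delta)\alpha_n)$. Since $r_{n+1}^q-r_n^q\le(1-\delta_n)(\rho_n^q-r_n^q)$ by (3.3), we obtain

$$
r_{n+1}^q\le(1-a_n)r_n^q+a_n\Big(\rho_n^q+\frac q{1-\delta}D_n+o(1)\Big),\qquad
a_n:=\frac{(1-\delta_n)(1-\delta)\alpha_n}{b_n+(1-\delta)\alpha_n}.\tag{3.6}
$$

The numbers $a_n\in(0,1)$ do not depend on $p$. By (i)–(iii), $a_n\to0$ and $\sum a_n=\infty$. Let $M_n$ be the means (2.3) formed with these $a_n$.

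*Step 2. Fix $p\in\Omega$. Along any subsequence on which $r_{n+1}^q\ge r_n^q-o(1)$, we have $y_n-Ry_n\to0$ for every $R\in\mathcal R$.*

All limits in this step are taken along the subsequence. By passing to further subsequences, it suffices to treat the case $r_n\to r$. Then $\limsup\rho_n\le r$ by (3.5), and hence $r_{n+1}\to r$ by (3.3). We apply Lemma 2.2(i), with the origin moved to $p$, to the three convex combinations in the algorithm.

First, $x_{n+1}=\delta_nx_n+(1-\delta_n)T_{\lambda_n}y_n$ and $\|T_{\lambda_n}y_n-p\|\le\rho_n$. Therefore $x_n-T_{\lambda_n}y_n\to0$ and $\rho_n\to r$.

Second, $\|\Pi_C(I-\sigma_nF)z_n-z_n\|\le\sigma_n\|Fz_n\|\to0$ and $\alpha_n\to0$, so
$$y_n=b_nx_n+(1-b_n)W_nv_n+o(1),\qquad\|W_nv_n-p\|\le\rho_n.$$
Therefore $x_n-W_nv_n\to0$, and so $x_n-y_n\to0$. It follows that $y_n-T_{\lambda_n}y_n\to0$, and Lemma 2.1(iii) gives $y_n-T_{\bar\lambda}y_n\to0$.

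Third, for fixed $i$ and $n\ge i$,
$$U_{n,i}v_n=\zeta_iS_iU_{n,i+1}v_n+(1-\zeta_i)v_n,$$
$$\|S_iU_{n,i+1}v_n-p\|\le\|U_{n,i+1}v_n-p\|\le\|v_n-p\|\le\rho_n.$$
Suppose $\|U_{n,i}v_n-p\|\to r$. This holds for $i=0$, because $x_n-W_nv_n\to0$. The lemma then gives
$$S_iU_{n,i+1}v_n-v_n\to0,\qquad U_{n,i}v_n-v_n\to0,\qquad\|U_{n,i+1}v_n-p\|\to r.$$
By induction, these limits hold for every $i$. Hence
$$\|S_iv_n-v_n\|\le\|v_n-U_{n,i+1}v_n\|+\|S_iU_{n,i+1}v_n-v_n\|\to0.$$
The case $i=0$ also gives $W_nv_n-v_n\to0$, so $y_n-Gy_n=y_n-v_n\to0$. Consequently $y_n-S_iy_n\to0$ for every $i$.

*Step 3. For every $R\in\mathcal R$, the residuals $e_n=\|y_n-Ry_n\|$ satisfy $M_n[e_k]\to0$ along the full sequence.*

Fix $p\in\Omega$. By (3.6), there is $L>0$ with $r_{n+1}^q\le(1-a_n)r_n^q+a_nL$ for all $n$. We claim that, for every $K>0$ and all large $n$,

$$
r_{n+1}^q\le(1-a_n)r_n^q+a_n(L+1-Ke_n).\tag{3.7}
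$$

Suppose that (3.7) fails along a subsequence. There $Ke_n>1$, by the choice of $L$. There also $r_{n+1}^q\ge r_n^q-o(1)$, since $a_n\to0$ and $\{r_n\}$, $\{e_n\}$ are bounded. This contradicts Step 2.

Lemma 2.3 applied to (3.7) gives $0\le L+1-KM_n[e_k]+o(1)$. Thus $\limsup M_n[e_k]\le(L+1)/K$, and $K$ is arbitrary.

*Step 4. The sequence $\{x_n\}$ converges to a point of $\Omega$.* Define
$$\Psi(x)=\limsup_{n\to\infty}M_n\big[\|y_k-x\|^q\big],\qquad x\in C.$$
As $\{y_k\}$ is bounded, $\Psi$ is convex, continuous and coercive. By reflexivity, it has a minimizer $x^*\in C$. The minimizer is unique by Lemma 2.2(ii), applied with $Y=\{y_k:k\ge0\}$.

For $R\in\mathcal R$ we have $\|y_k-Rx^*\|\le\|y_k-x^*\|+e_k$. Since $t\mapsto t^q$ is Lipschitz on bounded intervals, Step 3 gives $\Psi(Rx^*)\le\Psi(x^*)$. Hence $Rx^*=x^*$ for every $R\in\mathcal R$, that is, $x^*\in\Omega$.

We may therefore take $p=x^*$ in Step 1. By (3.3),
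$$\rho_n^q+\frac q{1-\delta}D_n\le\frac q{1-\delta}h_n-(q-1)\rho_n^q.$$
So Lemma 2.3 turns (3.6) into

$$
r_n^q+(q-1)M_n[\rho_k^q]\le\frac q{1-\delta}M_n[h_k]+o(1).\tag{3.8}
$$

Put $u=f(x^*)-x^*$ and let $\tau\in(0,1)$. Then $x^*+\tau u\in C$, and (2.1) gives
$$\|y_k-x^*-\tau u\|^q\le\rho_k^q-q\tau h_k+\kappa_q\tau^q\|u\|^q.$$
Apply $M_n$, bound $M_n[h_k]$ from below by (3.8), and let $n\to\infty$. By minimality,
$$\Psi(x^*)\le\Psi(x^*+\tau u)\le\big(1-\tau(1-\delta)(q-1)\big)\Psi(x^*)+\kappa_q\tau^q\|u\|^q.$$
Thus $(1-\delta)(q-1)\Psi(x^*)\le\kappa_q\tau^{q-1}\|u\|^q$. Letting $\tau\to0$ gives $\Psi(x^*)=0$, that is, $M_n[\rho_k^q]\to0$. By Jensen's inequality,
$$|M_n[h_k]|\le\|u\|\,M_n[\rho_k^q]^{(q-1)/q}\to0.$$
Now (3.8) shows that $x_n\to x^*$, and (3.5) shows that $y_n\to x^*$.

*Step 5. The limit is the unique solution of (3.2).* For any $p\in\Omega$, both $r_n^q$ and $\rho_n^q$ tend to $\ell=\|x^*-p\|^q$, and
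$$D_n\to D=\langle f(x^*)-x^*,J_q(x^*-p)\rangle.$$
Apply Lemma 2.3 to (3.6) with the constant sequence $g_k=\ell+qD/(1-\delta)$. It gives $\ell\le\ell+qD/(1-\delta)$. So $D\ge0$, which is (3.2).

If $x'\in\Omega$ also solves (3.2), adding the two inequalities gives
$$(1-\delta)\|x^*-x'\|^2\le\langle(I-f)x^*-(I-f)x',J(x^*-x')\rangle\le0.$$
Hence $x'=x^*$. □

*Remark* 3.1 Theorem 3.1 contains [1, Theorem 3.1], where $\mathrm{Fix}(G)$ is denoted by $\mathrm{SVI}(C,A_1,A_2)$. The hypotheses compare as follows.

(a) The condition $\liminf\beta_n\gamma_n>0$ of [1] implies the first half of (ii). The rest of (i)–(iv) is assumed there as well. We do not need the further assumptions of [1] that the successive differences of $\beta_n,\gamma_n,t_n$ tend to zero, that $\{\lambda_n\}$ converges, and that the upper bounds on $\mu_i$ and $\lambda_n$ are strict.

(b) The condition $\limsup\gamma_nt_n(1-t_n)<1$ printed in [1] holds automatically. Step 3 of the proof there uses $\liminf\gamma_nt_n(1-t_n)>0$ instead, which is not among the stated hypotheses. The proof above does not need it, so it covers the theorem as printed, including the case $t_n\to0$.

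(c) The weights in [1] are subject to $0<\zeta_n\le b<1$, through Lemma 2.1 of that paper. Here $0<\zeta_n<1$ is enough. Some restriction is necessary: if $\zeta_0=0$, then $W_n=I$, and the mappings $S_i$ do not enter (3.1) at all.
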